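# Identifiability of observation-error variance in errors-in-variables regression when the size of the measurement error is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2011) estimate the variance function in errors-in-variables regression under the assumption that the measurement error distribution is known. We examine how far this assumption can be relaxed in their location–scale model, without replicates or instruments, when the response has finite variance. For normal measurement errors of unknown variance we give a complete answer, requiring no smoothness and no knowledge of the other distributions. The model is identified unless the mean and variance functions are both constant, or the covariate is normal and the regression is either linear and homoscedastic, or exponential with a matching log-linear variance. For supersmooth errors of known shape and order greater than one, the scale is identified among models whose mean and log-variance are bounded and not both constant. Examples show that this fails at order one, and that identification can also fail for ordinary smooth errors of known order but unknown shape. In the normal case, under smoothness, moment and nondegeneracy conditions, a minimum distance estimator attains the same logarithmic rate as when the error variance is known.

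**Keywords:** Analytic continuation, deconvolution, heteroscedasticity, identifiability, location–scale model, minimum distance, variance estimation.

**Short title.** Identifiability of variance.

## 1 Introduction

When a covariate is recorded exactly, the mean and variance functions of a regression are determined by the distribution of the data. When it is recorded with error, part of the scatter about the regression curve comes from that error, and this part is largest where the curve is steep. Measurement error therefore imitates heteroscedasticity. To separate the two, Delaigle and Hall (2011) considered independent data $(W_1,Y_1),\ldots,(W_n,Y_n)$ from the model

$$W=X+U,\qquad Y=g(X)+\tau(X)^{1/2}\varepsilon. \tag{1.1}$$

Here $X$, $U$ and $\varepsilon$ are independent, and $\varepsilon$ has mean zero and variance one. Taking the distribution of $U$ as known, they showed that the observation-error variance $\tau$ is identifiable, and constructed nonparametric and parametric estimators of it.

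In this paper we ask how much needs to be known about $U$. The estimators of Delaigle and Hall use only two conditional moments of $Y$. Model (1.1) says more, namely that the conditional distribution of $Y$ has the same shape at every value of $X$. We show that this restriction determines the variance of a normal measurement error, and hence $g$ and $\tau$, outside three explicit families. One of the families consists of log-linear variance models with a normal design. We then give a version of the result for other supersmooth errors, and two constructions showing where it stops being true.

The closest earlier results concern constant $\tau$. Reiersøl (1950) settled identifiability for linear $g$. Schennach and Hu (2013) treated nonparametric $g$ with both error distributions unknown, and obtained identification outside a specific parametric family under regularity conditions. Gassiat, Le Corff and Lehéricy (2022) gave another approach, based on analytic characteristic functions. These arguments use the fact that the characteristic function of the observation error is a factor of that of $(W,Y)$. That factorisation is lost when $\tau$ varies. Indeed, Theorem 4.3 exhibits an infinite-dimensional family of smooth monotone regressions that are not identified when the distribution of $U$ is unknown.

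Other methods recover the error distribution from $W$ alone, by restricting the distribution of $X$; see Butucea and Matias (2005), Schwarz and Van Bellegem (2010) and Delaigle and Hall (2016). They cannot apply when $X$ and $U$ are both normal, whereas our classification covers every design. Recent work on heteroscedasticity under measurement error uses a known error distribution or replicates (Song and Yuan, 2026). We know of no earlier classification for (1.1) with $g$, $\tau$ and the distribution of $\varepsilon$ all unrestricted.

Section 2 formulates the problem and lists the exceptional models, and section 3 defines an estimator. The results are stated in section 4 and proved in the appendix.

## 2 The identifiability problem

### 2.1 Definitions

A *structure* $\mathcal S$ consists of the distributions of $X$, $\varepsilon$ and $U$ in (1.1), together with Borel functions $g$ and $\tau>0$, such that $E(Y^2)<\infty$. We do not distinguish between functions that agree almost surely at $X$. Two structures are *equivalent* if they give the same distribution of $(W,Y)$. A structure is *identified* in a class if no other member of the class is equivalent to it.

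Write $\phi_Z$ for the characteristic function of a variable $Z$, and mark the components of a second structure by tildes. We use $Y$ for the response in both. Equivalence implies that, whenever $E|h(Y)|<\infty$,

$$E\{h(Y)e^{itX}\}\,\phi_U(t)=E\{h(Y)e^{it\tilde X}\}\,\phi_{\tilde U}(t). \tag{2.1}$$

If $\phi_U=\phi_{\tilde U}$ has no zeros, then $(X,Y)$ and $(\tilde X,Y)$ have the same distribution, and the structures coincide. If $U\sim\mathrm N(0,v)$ and $\tilde U\sim\mathrm N(0,\tilde v)$ with $v>\tilde v\ge0$, then equivalence is the same as

$$(\tilde X,Y)\overset{d}{=}(X+V,Y), \tag{2.2}$$

where $V\sim\mathrm N(0,v-\tilde v)$ is independent of $(X,Y)$. For normal errors we must therefore find all location–scale regressions that keep this form when normal noise is added to the covariate.

### 2.2 Exceptional models

Three types of structure have that property. Below, $a$ and $c$ are real, $b\ne0$ and $\tau_0>0$.

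(E0) $g$ and $\tau$ are both constant;

(E1) $X$ is nondegenerate normal, $g(x)=c+bx$ and $\tau(x)=\tau_0$;

(E2) $X$ is nondegenerate normal, $g(x)=c+ae^{bx}$ and $\tau(x)=\tau_0e^{2bx}$.

The distribution of $\varepsilon$ is arbitrary in each case. The property is obvious for (E0). For the other types, put $\tilde X=X+V$ and write $X=\theta\tilde X+R$, where $0<\theta<1$ and $R$ is normal and independent of $\tilde X$. Then, respectively,

$$Y=c+b\theta\tilde X+(bR+\tau_0^{1/2}\varepsilon),\qquad Y=c+e^{b\theta\tilde X}\,e^{bR}(a+\tau_0^{1/2}\varepsilon). \tag{2.3}$$

Each is a structure of the same type as before, with a different variance function.

Type (E1) is classical, and (E2) reduces to a linear model on taking logarithms if $Y-c$ has constant sign. Note that (E2) includes a constant mean with log-linear variance. Our task is to show that there are no other exceptions.

## 3 Estimator of τ when the error variance is unknown

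### 3.1 Estimator

Fix $\beta>2$ and $C>1$. Let $\|\cdot\|_\beta$ be the Hölder norm of order $\beta$ on the real line, including the supremum norm. Let $\mathcal C$ be the class of structures satisfying the following.

**Condition C:**

(C1) $U\sim\mathrm N(0,v)$ for some $0\le v\le C$;

(C2) $X$ has a density $f$, and $\max(\|f\|_\beta,\|g\|_\beta,\|\tau\|_\beta)\le C$;

(C3) $\tau\ge1/C$ and $E(\varepsilon^8)\le C$.

For two distributions $P$ and $P'$ of $(W,Y)$, put

$$D(P,P')=\iint\Big|\int e^{itw+iuy}\,d(P-P')\Big|e^{-t^2-u^2}dt\,du+\sum_{j=0}^4\int\Big|\int y^je^{itw}\,d(P-P')\Big|e^{-t^2}dt.$$

Let $P_{\mathcal S}$ be the distribution generated by $\mathcal S$, and $\widehat P$ the empirical distribution. From a fixed $D$-dense sequence in $\mathcal C$, choose the first structure that comes within $1/n$ of minimising $D(P_{\mathcal S},\widehat P)$. Its components are our estimators $\widehat v$, $\widehat g$ and $\widehat\tau$.

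### 3.2 Motivation of the estimator

If the data are deconvolved with a slightly incorrect value of $v$, the conditional skewness and kurtosis of $Y$ generally cease to be constant. We show in appendix A.5 that their first-order changes are proportional to the two components of

$$\Gamma=\Big(12a_1a_2+3\mu_3(a_2^2-a_1^2),\ \ 4(3-\mu_4)a_1^2+24\mu_3a_1a_2+8\mu_4a_2^2\Big), \tag{3.1}$$

where $a_1=g'/\tau^{1/2}$, $a_2=\tau'/(2\tau)$ and $\mu_j=E(\varepsilon^j)$. If $\Gamma$ varies with $x$, no change in the distribution of $\varepsilon$ can absorb the discrepancy.

## 4 Theoretical properties

### 4.1 Normal errors

**Theorem 4.1.** *Consider the class of all structures with $U\sim\mathrm N(0,v)$ for some $v\ge0$.*

*(i) Every structure that is not of type* (E0), (E1) *or* (E2) *is identified.*

*(ii) A structure of one of these types, with $v>0$, has an equivalent structure for each error variance in $[0,v)$. For types* (E1) *and* (E2)*, their variance functions differ from $\tau$.*

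In particular, identification holds whenever $W$ is not normal and is not independent of $Y$. This criterion involves only observable variables. Identification also holds whenever the true $g$ and $\tau$ are bounded and not both constant, even though competing structures are allowed unbounded or discontinuous curves.

### 4.2 Other supersmooth errors

**Theorem 4.2.** *(i) Let $\mathcal S$ and $\tilde{\mathcal S}$ be equivalent. Assume that $\phi_{\tilde U}$ has no zeros and that, for some $C_1,C_2>0$ and $\gamma>1$,*

$$|\phi_U(t)/\phi_{\tilde U}(t)|\le C_1\exp(-C_2|t|^\gamma)\quad\text{for all }t. \tag{4.1}$$

*Then $\tilde X$ has an almost everywhere positive density. Moreover, there is a real polynomial $H$ of degree at most $\gamma/(\gamma-1)$ such that either*

$$\tilde g=H\ \text{ and }\ \tilde\tau\text{ is constant},\qquad\text{or}\qquad \tilde g=c+ae^{H}\ \text{ and }\ \tilde\tau=e^{2H}, \tag{4.2}$$

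*where $a$ and $c$ are constants.*

*(ii) Assume that $\phi_{U_0}$ has no zeros and that $-\log|\phi_{U_0}(t)|\sim C_3|t|^\gamma$ as $|t|\to\infty$, with $C_3>0$ and $\gamma>1$. Consider the class of structures in which $g$ and $\log\tau$ are bounded and $U\overset d=\sigma U_0$ for some $\sigma\ge0$. Every member that is not of type* (E0) *is identified.*

The main step of the proof shows that a location–scale family can depend on its index in an entire way only if its location and scale move along a straight line. This is akin to Ferguson's (1962) description of the location and scale families that are exponential families, although here the families are arbitrary mixtures.

### 4.3 Limits to identifiability

The next theorem shows that $\gamma>1$ cannot be replaced by $\gamma\ge1$, even if the distribution of $\varepsilon$ is known. It also treats the ordinary smooth errors of Delaigle and Hall (2011), for which

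$$d_0(1+|t|)^{-\alpha}\le|\phi_U(t)|\le d_1(1+|t|)^{-\alpha},\qquad 0<d_0\le d_1. \tag{4.3}$$

**Theorem 4.3.** *(i) Let $\varepsilon$ have a standardised Student distribution with $\nu>2$ degrees of freedom. There is a symmetric variable $U_0$, with all moments finite, $\phi_{U_0}>0$ and $-\log\phi_{U_0}(t)\sim C_3|t|$ for some $C_3>0$, with the following property. Two structures with this $\varepsilon$, and with errors $U_0$ and $U_0/2$, are equivalent and have $\tau(0)\ne\tilde\tau(0)$. In both, the mean and log-variance are bounded, analytic and nonconstant, and the design density is continuous and is positive at $0$.*

*(ii) Let $U$ satisfy* (4.3)*. Let $F$ be any distribution function such that $F'>0$ and both $F'(x)$ and $e^xF'(x)$ are Schwartz functions. There are equivalent structures $\mathcal S_1,\mathcal S_2,\ldots$, with uniform $\varepsilon$ and positive Schwartz design densities, such that for some constants $x_k$,*

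$$g_k(x+x_k)=\frac{F(x)+F(x-1/k)}2,\qquad \tau_k(x+x_k)=\frac{\{F(x)-F(x-1/k)\}^2}{12}.$$

*The error in $\mathcal S_1$ is $U$. The error in $\mathcal S_k$ is $U$ plus an independent, bounded, centred variable, and satisfies* (4.3) *with the same $\alpha$ and with $d_0$ depending on $k$.*

In (ii), $\sup_x\tau_k(x)=O(k^{-2})$, so the same data are compatible with an arbitrarily small observation-error variance. Yet each $\mathcal S_k$ satisfies the distributional parts of Condition A of Delaigle and Hall (2011).

Both parts give lower bounds at every sample size. Take two equivalent structures and any estimator of $\tau(x)$. Under at least one of the structures, its error is at least $\frac12|\tau(x)-\tilde\tau(x)|$ with probability at least $\frac12$.

### 4.4 Properties of the estimator

**Theorem 4.4.** *Assume that the true structure is a fixed member of $\mathcal C$, not of type* (E0)*, and let $f(x)>0$.*

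*(i) The estimators $\widehat v$, $\widehat g(x)$ and $\widehat\tau(x)$ are consistent.*

*(ii) If the function $\Gamma$ at* (3.1) *is not constant on $\{f>0\}$, then*

$$|\widehat v-v|+|\widehat g(x)-g(x)|+|\widehat\tau(x)-\tau(x)|=O_p\{(\log n)^{-\beta/2}\}.$$

This is the rate that Fan and Truong (1993) obtained for $g$ with $v$ known. If $\varepsilon$ is normal and $f>0$ everywhere, then $\Gamma=(12a_1a_2,24a_2^2)$. As $\log\tau$ is bounded, the condition in (ii) then holds exactly when $\tau$ is nonconstant.

**Remark 1.** *For large $C$, no estimator of $\tau(0)$ converges faster uniformly over $\mathcal C$, even if $v$ is known. Take $X$, $U$ and $\varepsilon$ standard normal, $g=0$, and $\tau_\pm(x)=1\pm h^\beta\cos(x/h)$ with $h^{-2}=8\log n$. Given $W$, the phase $X/h$ modulo $2\pi$ is within $O(e^{-1/(4h^2)})=O(n^{-2})$ of uniform in total variation. An exactly uniform phase would make the two distributions of $(W,Y)$ equal. The two distributions of the sample are therefore $O(n^{-1})$ apart, while $\tau_+(0)-\tau_-(0)=2h^\beta$. The upper bound in Theorem 4.4 is for a fixed structure, and we do not claim that it is uniform.*

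## 5 Conclusion

In model (1.1), the variance of a normal measurement error need not be known, except in the three cases of section 2.2. For bounded mean and log-variance, the scale of any supersmooth error of order greater than one, in the sense of Theorem 4.2, is likewise determined unless both curves are constant. Neither order one nor an unknown ordinary smooth shape can be allowed in general. We have not settled the case of Laplace errors of unknown scale, or found the rate of estimation when $\Gamma$ is constant.

## A Appendix

### A.1 Summary

We prove Theorem 4.2 first, since Theorem 4.1 relies on it. Throughout, $s=\tau^{1/2}$. We use two classical facts.

(F1) If $\Xi\not\equiv0$ is bounded and holomorphic in the upper half-plane, then its boundary values satisfy $\int(1+x^2)^{-1}\log|\Xi(x)|\,dx>-\infty$ (Koosis, 1988, Chapter III).

(F2) If two nonzero entire functions of order at most $p$ have the same zeros, counting multiplicity, then their ratio is the exponential of a polynomial of degree at most $p$. This follows from Hadamard's factorisation theorem (Boas, 1954, Chapter 2).

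### A.2 Proof of Theorem 4.2

*Step 1: Entire densities.*

Put $\gamma'=\gamma/(\gamma-1)$ and

$$\kappa(w)=\frac1{2\pi}\int e^{-itw}\,\frac{\phi_U(t)}{\phi_{\tilde U}(t)}\,dt.$$

By (4.1), $\kappa$ is entire and $|\kappa(w)|\le\text{const.}\exp(\text{const.}\,|\mathrm{Im}\,w|^{\gamma'})$. By (2.1) and Fourier inversion, whenever $E|h(Y)|<\infty$,

$$E\{h(Y)\kappa(w-X)\}=A(w)\,E\{h(Y)\mid\tilde X=w\}\quad\text{for almost all real }w, \tag{A.1}$$

where $A(w)=E\{\kappa(w-X)\}$ is the density of $\tilde X$. The left side is entire, of order at most $\gamma'$. In particular, $A$ has only isolated zeros.

Taking $h(y)=y$ and $y^2$ shows that $\tilde g$ and $\tilde\tau$ agree almost everywhere with meromorphic functions $G$ and $T$, whose poles are zeros of $A$. On the real line put $S=T^{1/2}$. For real $u$, let $\Phi(w,u)=E\{e^{iuY}\kappa(w-X)\}$. This is entire in $w$, and is bounded on compact sets of $w$ uniformly in $u$. For real $w$ with $A(w)\neq0$,

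$$\Phi(w,u)=A(w)\,e^{iuG(w)}\,\phi_{\tilde\varepsilon}\{uS(w)\}. \tag{A.2}$$

In Steps 2 and 3 we assume that $T$ is not constant.

*Step 2: Continuation of $\phi_{\tilde\varepsilon}$.*

Put $\psi_\pm(t)=\phi_{\tilde\varepsilon}(\pm e^t)$ for real $t$. We show that

$$\psi_+\text{ and }\psi_-\text{ extend to entire functions, and }\psi_+\psi_-\text{ is bounded on each strip }|\mathrm{Im}\,\zeta|\le M. \tag{A.3}$$

Let $\Omega$ be the plane with the zeros of $A$, $T$ and $T'$ removed. It is open and connected. For $w\in\Omega$ and real $t$, define

$$\Psi_\pm(w,t)=\Phi(w,\pm e^t)\exp\{\mp ie^tG(w)\}/A(w).$$

Let $\lambda$ denote a branch of $\frac12\log T$. For real $w$ and the real branch, (A.2) gives $\Psi_\pm(w,t)=\psi_\pm\{t+\lambda(w)\}$. Hence

$$\partial_w\Psi_\pm=\frac{T'}{2T}\,\partial_t\Psi_\pm. \tag{A.4}$$

Since $E|Y|<\infty$, both sides are holomorphic in $w$ and continuous in $(w,t)$. Thus (A.4) holds throughout $\Omega$.

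By a *chart* we mean an open set $O$ with compact closure in $\Omega$, together with a branch $\lambda$ mapping $O$ conformally onto a disc. Charts exist around every point of $\Omega$, for every branch. In the coordinate $\lambda$, (A.4) says that $\Psi_\pm$ is constant along the segments $(\lambda+r,t-r)$ with $r$ real. Therefore

$$\Psi_\pm(w,t)=\psi_\pm^O\{t+\lambda(w)\},$$

where $\psi_\pm^O$ is holomorphic on the horizontal strip $\lambda(O)+\mathbb R$. By the definition of $\Psi_\pm$,

$$\big|\psi_\pm^O\{t+\lambda(w)\}\big|\le C_O\exp\{\pm e^t\,\mathrm{Im}\,G(w)\},\qquad w\in O,\ t\in\mathbb R. \tag{A.5}$$

In particular, $\psi_+^O\psi_-^O$ is bounded on that strip. For a chart at a real point with the real branch, $\psi_\pm^O$ extends $\psi_\pm$.

Continue $\lambda$ along a path in $\Omega$ starting from a real point, and cover the path by a finite chain of charts. Consecutive functions $\psi^O_\pm$ agree on an open set. Unions and intersections of overlapping horizontal strips are again strips, so these functions join to extend $\psi_\pm$ to a single strip. This strip contains all values of $\lambda$ on the path, and $\psi_+\psi_-$ is bounded on it.

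Finally, the path can be chosen to make $\mathrm{Im}\,\lambda$ arbitrarily large, of either sign. If $T$ has a zero or a pole, we wind around it. Otherwise $\lambda$ is a nonconstant entire function, and Liouville's theorem applies. This proves (A.3).

*Step 3: $G$ is an affine function of $S$.*

Take real $w_1,w_2\in\Omega$, put $k_j=G'(w_j)/S'(w_j)$, and suppose that $k_1<k_2$. For small $\delta>0$, let $w_j(\delta)$ be the point near $w_j$ at which $\lambda=\log S(w_j)+i\delta$. Since $dG/d\lambda=k_jS(w_j)$ at $w_j$,

$$\mathrm{Im}\,G\{w_j(\delta)\}=S(w_j)\{k_j\delta+o(\delta)\}.$$

Apply (A.5) with $t=r-\log S(w_j)$, using the plus sign at $w_1(\delta)$ and the minus sign at $w_2(\delta)$. For a sufficiently small fixed $\delta$ we obtain

$$|(\psi_+\psi_-)(r+i\delta)|\le\text{const.}\exp\{-\tfrac12(k_2-k_1)\delta e^r\},\qquad r\in\mathbb R. \tag{A.6}$$

By (A.3), $\Xi(z)=(\psi_+\psi_-)(\log z+i\delta)$ is bounded and holomorphic in the upper half-plane. It is not identically zero, because $(\psi_+\psi_-)(t)\to1$ as $t\to-\infty$. By (A.6), it decreases exponentially along the positive axis. This contradicts (F1).

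Hence $G'/S'$ equals a constant $a$ on $\mathbb R\cap\Omega$, and $G-aS$ is constant on each component of that set. If its value on one component is $c$, then $(G-c)^2=a^2T$ identically. If its value on another is $c'$, then $(c'-c)(c'-c+2aS)=0$ there. Since $S$ is not constant, $c'=c$. Thus $G=c+aS$.

*Step 4: Polynomial form.*

There are now two cases.

In the *additive case*, $T$ is constant. Put $H=G$ and $h_u(y)=e^{iuy}$.

In the *multiplicative case*, $T$ is not constant and $Y-c=S(\tilde X)(a+\tilde\varepsilon)$. Changing the sign of $Y$ if necessary, assume that $P(Y>c)>0$. Put $H=\log S$ and $h_u(y)=(y-c)_+^{iu}$, where $y_+^z$ means $y^z$ for $y>0$ and zero otherwise.

In both cases $|h_u|\le1$ and $H'$ is meromorphic in the plane. By (A.1), on a real interval where $A$ and $T$ are positive,

$$B_u(w)\equiv E\{h_u(Y)\kappa(w-X)\}=\omega(u)A(w)e^{iuH(w)}, \tag{A.7}$$

where $\omega$ is continuous and $\omega(0)>0$. For all small $u>0$ it follows that $iuH'=B_u'/B_u-A'/A$. A pole of $H'$ would therefore be simple, and $iu$ times its residue would be an integer for every small $u>0$. This is impossible, so $H$ extends to an entire function.

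Now (A.7) holds in the whole plane, and (F2) shows that $H$ is a polynomial of degree at most $\gamma'$. In the multiplicative case, $T=e^{2H}$ identically. This proves (i).

For (ii), equivalent structures with the same $\sigma$ coincide. If $\sigma>\tilde\sigma$, then (4.1) holds, and boundedness forces $H$ in (4.2) to be constant. Then $Y$ is independent of $\tilde X$, and by (2.1) it is independent of $X$. Both structures are therefore of type (E0). ∎

### A.3 Proof of Theorem 4.1

Part (ii) follows from (2.3). For (i), it suffices to show that (2.2) forces the structure with covariate $X$ to be exceptional, since the other structure then has the same type by (2.3). The types are unaffected by affine changes of covariate and response. We may thus take $\tilde X=X+V$ with $V\sim\mathrm N(0,1)$. Then $\kappa$ is the standard normal density, and $H$ has degree at most two.

*Step 1: $H$ is affine and $X$ has an analytic density.*

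Put $\Lambda(w)=\log E\exp(wX-X^2/2)$. Then $\Lambda(w)\le w^2/2$ and $\Lambda''(w)=\mathrm{var}(X\mid\tilde X=w)$. The derivative of $E\{h_u(Y)\mid\tilde X=w\}$ is the conditional covariance of $h_u(Y)$ and $X$. So, by (A.7) and the Cauchy–Schwarz inequality,

$$\Lambda''(w)\ge|u\,\omega(u)|^2H'(w)^2.$$

If $H$ had degree two, $\Lambda$ would grow at least like $w^4$. Hence $H'$ is a constant, $b$ say. If $b=0$ we have type (E0), as in the last paragraph of appendix A.2. Assume from now on that $b\ne0$.

Taking Fourier transforms in (A.7) gives

$$|\omega(u)\,\phi_X(t+bu)|\,e^{-(t+bu)^2/2}\le e^{-t^2/2}.$$

Using small $u$ of both signs, we see that $\phi_X$ decreases exponentially. Thus $X$ has a density $f$ that is holomorphic in a strip about the real line. Write $L=\log f$ where $f>0$.

*Step 2: The additive case.*

After an affine change of $Y$, we have $Y=\tilde X+\eta$, where $\eta$ is independent of $\tilde X$ and has mean zero. Put $\chi(u)=e^{u^2/2}\phi_\eta(u)$. Then

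$$Ee^{itX+iu(Y-X)}=e^{(t-u)^2/2}\,Ee^{i(t-u)\tilde X+iuY}=\chi(u)\,e^{-tu}\phi_X(t).$$

Inverting in $t$, we obtain for almost all $x$ and all small $u$,

$$f(x)\,e^{iu\{g(x)-x\}}\,\phi_\varepsilon\{us(x)\}=\chi(u)f(x-iu). \tag{A.8}$$

The first two logarithmic derivatives at $u=0$ give

$$g(x)=x-L'(x),\qquad\tau(x)=L''(x)+\mathrm{var}(\eta)-1. \tag{A.9}$$

Near a real zero of $f$ we would have $L''\to-\infty$, which contradicts $\tau>0$. So $f>0$, and (A.9) defines real-analytic versions of $g$ and of $\tau\ge0$ on the whole line.

If $\tau$ is constant, then $L$ is quadratic and $X$ is normal. Also $g$ is affine with slope $1+1/\mathrm{var}(X)$. This is type (E1).

Otherwise, choose an interval on which $s>0$ and $s'\neq0$. Put $k=\log\phi_\varepsilon$ near the origin. Take logarithms in (A.8), differentiate in $x$ and use (A.9), to get

$$us'\,k'(us)=L'(x-iu)-L'(x)+iuL''(x)=\sum_{j\ge2}L^{(j+1)}(x)\frac{(-iu)^j}{j!}.$$

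This expresses $zk'(z)$ as a power series in $z=us$, whose coefficients cannot depend on $x$. Hence $L^{(j+1)}=e_js^{j-1}s'$ for constants $e_j$. In particular, $\tau''=e_3s^2s'$ and $\tau'''=e_4s^3s'$. Integrating,

$$2ss'=\tau'=\tfrac13e_3s^3+c_3,\qquad\tau''=\tfrac14e_4s^4+c_4.$$

Substituting the first relation into $\tau''=e_3s^2s'$ gives $\tau''=\frac16e_3^2s^4+\frac12e_3c_3s$. Since $s$ ranges over an interval, comparison with the second relation yields $e_3c_3=0$.

If $e_3=0$, then $\tau$ is affine and nonconstant. If $e_3\neq0$, then $c_3=0$ and $1/s$ is affine and nonconstant, so $(x-x_0)^2\tau(x)$ is a positive constant for some real $x_0$. Neither is possible for a function that is analytic and nonnegative on the whole line.

*Step 3: An identity for the multiplicative case.*

Here we may take $Y=e^{b\tilde X}\eta$, with $\eta$ independent of $\tilde X$ and $P(\eta>0)>0$. For $0\le z\le2$, (A.1) gives

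$$E\{Y_+^z\kappa(w-X)\}=E(\eta_+^z)\,e^{bzw}A(w).$$

Now $e^{bzw}\kappa(w-x)=e^{bzx+b^2z^2/2}\kappa(w-x-bz)$, and convolution with $\kappa$ is injective on finite measures. Redefine $\chi(z)=e^{-b^2z^2/2}E(\eta_+^z)$, which is positive. Then, for almost all $x$ and, by continuity, all $z\in[0,2]$,

$$f(x)\,E(Y_+^z\mid X=x)=\chi(z)\,e^{bzx}f(x-bz). \tag{A.10}$$

Taking $z=0$ shows that $P(Y>0\mid X=x)>0$ almost everywhere. The left side of (A.10) is then positive for all these $z$, and it follows that $f>0$ everywhere.

Put $N(\xi)=f(\xi)/f(\xi+b)$. Combining (A.10) at $z=1,2$ with its analogue for $(-Y)_+$, we find that

$$g(x)=c_1e^{bx}N(x-b),\qquad g(x)^2+\tau(x)=c_2e^{2bx}N(x-b)N(x-2b), \tag{A.11}$$

where $c_2>0$. We use these real-analytic versions of $g$ and $\tau$.

Put $\rho=g/s$. Choose an open interval $I$ on which $s>0$, and on which $\rho'$ is either identically zero or never zero. On $I$,

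$$E(Y_+^z\mid X=x)=s(x)^zm(z,x),\qquad m(z,x)=E\{\rho(x)+\varepsilon\}_+^z.$$

For $1<z<2$ we have $\partial_xm(z,x)=z\rho'(x)m(z-1,x)$. Logarithmic differentiation of (A.10) therefore gives

$$L'(x)+z\frac{s'(x)}{s(x)}+z\rho'(x)\frac{m(z-1,x)}{m(z,x)}=bz+L'(x-bz). \tag{A.12}$$

If $\rho'=0$ on $I$, then (A.12) shows that $L'$ is affine on an interval, and hence everywhere. So $X$ is normal, and (A.11) gives type (E2) with exponent $b\{1+1/\mathrm{var}(X)\}$.

*Step 4: Excluding nonconstant $\rho$.*

Suppose that $\rho'$ has no zeros on $I$. We reduce (A.12) to an equation of Levi-Civita type (see Aczél, 1966). Put $\xi=x-bz$. By (A.10),

$$\frac{m(z-1,x)}{m(z,x)}=\frac{\chi(z-1)}{\chi(z)}\,\frac{s(x)e^{-bx}}{N(\xi)}.$$

Define $J(-bz)=z\chi(z-1)/\chi(z)>0$ for $1<z<2$. Put $q=\rho'se^{-bx}$, which is never zero, and $p=1-s'/(bs)$. Then (A.12) becomes

$$q(x)\,J(\xi-x)=N(\xi)\{L'(\xi)-L'(x)+p(x)(x-\xi)\}. \tag{A.13}$$

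The right side is analytic for all real $\xi$. Using one value of $x$, we can therefore extend $J$ analytically to the line. Then (A.13) holds for all $x\in I$ and $\xi\in\mathbb R$. In particular, $J(0)=0$.

Let $\mathcal V$ be the real span of the functions $J(\cdot-x)$, $x\in I$. By (A.13),

$$\mathcal V\subseteq\mathrm{span}\{N,\ \xi N,\ L'N\}.$$

Being finite-dimensional, $\mathcal V$ contains the limits of difference quotients in $x$, and so is closed under differentiation. It is thus the solution space of a real constant-coefficient differential equation of order $\dim\mathcal V\le3$. The order is at least two, because $J\not\equiv0$ and $J(0)=0$. By counting dimensions, $\mathcal V$ contains $\ell N$ for some nonzero real affine function $\ell$.

All characteristic roots of the equation are real. If the order is two, nonreal roots would give $\ell N$ infinitely many real zeros, whereas $N>0$. If the order is three, then both $N$ and $\xi N$ are solutions, which requires a repeated root. A real cubic with a repeated root has only real roots.

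Hence $\ell N$ is an exponential polynomial with real exponents. It has only finitely many zeros on each horizontal line, since a single term dominates at each end of the line. Any zero of $\ell$ is real and is a zero of $\ell N$, so $N$ extends to an entire function of order at most one. By (A.13), $L'N$ is also entire. Thus $L'$ is meromorphic, with finitely many poles on each horizontal line. The definition of $N$ gives

$$L'(\xi)-L'(\xi+b)=N'(\xi)/N(\xi).$$

Sum the residues along any horizontal line. The left side contributes zero, and the right side contributes the number of zeros of $N$ on the line. So $N$ has no zeros, and by (F2) it is the exponential of an affine function.

By (A.11), $g^2/(g^2+\tau)=\rho^2/(1+\rho^2)$ is then constant. This contradicts the assumption on $\rho'$, and completes the proof. ∎

### A.4 Proof of Theorem 4.3

*Step 1: A family of Student regressions.*

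We use the Möbius parametrisation familiar from the Cauchy family (McCullagh, 1996). Put $p=(\nu+1)/2$. For $0<r<1$, define real functions $g_r$, $s_r>0$, $\vartheta$ and $Q_r$ by

$$g_r(x)+is_r(x)=i\,\frac{1+re^{ix}}{1-re^{ix}},\qquad e^{i\vartheta(y)}=\frac{y-i}{y+i},\qquad Q_r(x)=|1-re^{ix}|^{-2p}.$$

Direct calculation gives

$$y-g_r(x)-is_r(x)=(y-i)\,\frac{1-re^{i\{x-\vartheta(y)\}}}{1-re^{ix}}.$$

Let $f_0$ be a density, and let $(X,Y)$ have density proportional to

$$f_0(x)\,(1+y^2)^{-p}\,Q_r\{x-\vartheta(y)\}. \tag{A.14}$$

The conditional density of $Y$ is then proportional to $[s_r(x)^2+\{y-g_r(x)\}^2]^{-p}$. So (1.1) holds with the stated $\varepsilon$, with $g=g_r$ and $\tau=s_r^2/(\nu-2)$. These functions are analytic, periodic and nonconstant, and $s_r(0)=(1+r)/(1-r)$.

*Step 2: An error that changes $r$.*

The Fourier coefficients of $Q_r$ are

$$q_k(r)=\sum_{j\ge0}b_jb_{j+|k|}r^{2j+|k|},\qquad b_j=\prod_{l=1}^j\Big(1+\frac{p-1}l\Big).$$

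Since $b_{j+k}\le b_jb_k$, we have $b_{|k|}r^{|k|}\le q_k(r)\le q_0(r)\,b_{|k|}r^{|k|}$. Take $r=1/2$ and $\tilde r=\delta/2$ with $0<\delta<1$, and put

$$c_k=\frac{q_k(\tilde r)\,q_0(r)}{q_k(r)\,q_0(\tilde r)}.$$

Then $c_0=1$, and $c_k/\delta^{|k|}$ lies between $1/q_0(r)$ and $q_0(r)$. Fix $\delta$ so small that $\sum_kc_ke^{ikx}>0$.

Let $\varphi$ be a smooth, even characteristic function that is positive on $(-\frac34,\frac34)$ and zero elsewhere. A normalised self-convolution of an even bump function will do. Let $f_1$ be its density, so that $f_1(0)>0$, and take $f_0(x)=f_1(x/3)/3$. The Fourier transform of $f_0$ is supported in $[-\frac14,\frac14]$.

Let $V$ be independent of $(X,Y)$, with density $f_V(x)=f_1(x)\sum_kc_ke^{ikx}$. Its characteristic function is $\phi_V(t)=\sum_kc_k\varphi(t+k)$. This equals one at the origin, and lies between positive multiples of $\delta^{|t|}$. Moreover, $\phi_V(t-k)=c_k\varphi(t)$ for $|t|\le\frac14$.

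Convolution with $f_V$ therefore sends $f_0(x)e^{ikx}$ to $c_k(f_0*f_1)(x)e^{ikx}$. Expanding $Q_r$ in its Fourier series, we see that $(X+V,Y)$ has a density of the form (A.14), with $f_0*f_1$ and $\tilde r$ in place of $f_0$ and $r$.

Finally, put $U_0=\sum_{j\ge0}2^{-j}V_j$, where the $V_j$ are independent copies of $V$. This variable is symmetric and has all moments. It is distributed as $V+U_0/2$, with independent summands. So the covariate $X$ with error $U_0$, and the covariate $X+V$ with error $U_0/2$, give equivalent structures. Also,

$$\log\phi_{U_0}(t)=\sum_{j\ge0}\log\phi_V(2^{-j}t)=2|t|\log\delta+O(\log|t|)\qquad\text{as }|t|\to\infty.$$

This proves (i).

*Step 3: Proof of (ii).*

Let $Z$ have density proportional to $e^zF'(z)$, and put $Y=F(Z)$. Independently, let $R_k$ have density proportional to $e^u$ on $(0,1/k)$. The density of $(Z+R_k,Z)$ at $(x,z)$ is proportional to

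$$e^xF'(z)\,1\{x-1/k<z<x\}.$$

Given $Z+R_k=x$, the response is therefore uniform between $F(x-1/k)$ and $F(x)$.

Let $D_k$ be a further independent variable, taking the values $j/k$, $0\le j<k$, with probabilities proportional to $e^{j/k}$. Then $R_k+D_k$ is distributed as $R_1$. Put $x_k=E(D_k)$, and let $\mathcal S_k$ have covariate $Z+R_k+x_k$ and error $U+D_k-x_k$. The distribution of $(W,Y)$ does not depend on $k$, and $g_k$, $\tau_k$ and the design density are as stated. Lastly,

$$|\phi_{D_k}(t)|=\frac{e^{1/k}-1}{e-1}\,\bigg|\frac{e^{1+it}-1}{e^{(1+it)/k}-1}\bigg|\ge\frac{e^{1/k}-1}{e^{1/k}+1},$$

so (4.3) is preserved. ∎

### A.5 Proof of Theorem 4.4

Let $P$ be the true distribution of $(W,Y)$. Since $E(Y^8)<\infty$, we have $E\{D(\widehat P,P)\}=O(n^{-1/2})$. With probability tending to one, the fitted distribution is therefore within $n^{-1/3}$ of $P$. It suffices to prove the assertions for every deterministic sequence $\mathcal S_n\in\mathcal C$ with $D(P_{\mathcal S_n},P)\le n^{-1/3}$. We index the components of $\mathcal S_n$ by $n$.

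*Step 1: Convergence of $v_n$.*

We use the compactness argument for minimum distance estimators (Wolfowitz, 1957). The term $j=0$ in $D$ shows that $\phi_{W_n}\to\phi_W$ locally in $L_1$. The truncation inequality for characteristic functions then shows that $W_n$ is tight, and hence so is $X_n$.

Every subsequence has a further subsequence along which $v_n$ converges, $X_n$ and $\varepsilon_n$ converge in distribution, and $g_n$ and $\tau_n$ converge locally uniformly. By (C3) the limits form a structure, and by the first term in $D$ it is equivalent to the true one. The true structure is not of type (E1) or (E2), since $g$ and $\tau$ are bounded. Theorem 4.1 now gives $d_n\equiv|v_n-v|\to0$.

*Step 2: Expansion of the conditional moments.*

Put $m_j(x)=E\{g(x)+s(x)\varepsilon\}^j$, $m=(m_0,\ldots,m_4)$ and $r=fm$. Define $r_n$ in the same way from $\mathcal S_n$. These vectors have uniformly bounded Hölder norms of order $\beta$. Of $r$ and $r_n$, let $r^+$ belong to the structure with the larger error variance, and $r^-$ to the other. Let $\mathcal N_n$ be the $\mathrm N(0,d_n)$ distribution.

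Take a Schwartz kernel $K$ whose Fourier transform is one near the origin and vanishes outside $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$, where $h^{-2}=(\log n)/(3C+6)$. The Fourier transform of $fm_j$ is $e^{vt^2/2}E(Y^je^{itW})$. Fourier inversion therefore gives

$$\|K_h*(r^+*\mathcal N_n-r^-)\|_\infty\le\text{const.}\,e^{(1+C/2)/h^2}n^{-1/3}=O(n^{-1/6}).$$

Removing $K_h$ costs $O(h^\beta)$. Hence, uniformly on the line,

$$r^-=r^+*\mathcal N_n+O(h^\beta)=r^++\tfrac12d_n(r^+)''+o(d_n)+O(h^\beta).$$

The last step is the usual small-variance expansion (compare Chesher, 1991), and is valid because $\beta>2$.

In particular $r_n\to r$ uniformly, which proves (i). The Hölder bounds then imply that $r_n''\to r''$ uniformly. Whichever error variance is larger, we conclude that

$$r_n=r+\tfrac12(v-v_n)\,r''+o(d_n)+O(h^\beta). \tag{A.15}$$

*Step 3: Skewness and kurtosis.*

For a vector $y=(y_0,\ldots,y_4)$, let $\Theta(y)$ be the skewness and kurtosis computed from the moments $y_j/y_0$. It is smooth near $r(x)$ when $f(x)>0$. We claim that

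$$\nabla\Theta\{r(x)\}\,r''(x)=\Gamma(x). \tag{A.16}$$

Both sides are unchanged by increasing affine transformations of $Y$, so assume that $g(x)=0$ and $s(x)=1$. By invariance of $\Theta$, its gradient annihilates $m$ and the partial derivatives of $m$ with respect to $g$ and $s$. The only part of $r''/f$ that contributes is therefore

$$\delta_j=j(j-1)\,E\{(a_1+a_2\varepsilon)^2\varepsilon^{j-2}\},\qquad j=2,3,4.$$

The resulting changes in skewness and kurtosis are $\delta_3-\frac32\mu_3\delta_2$ and $\delta_4-2\mu_4\delta_2$. These are the components of (3.1), which proves (A.16).

Choose $x_1$ and $x_2$ in $\{f>0\}$ with $\Gamma(x_1)\ne\Gamma(x_2)$. Under (1.1), each of $\Theta(r)$ and $\Theta(r_n)$ takes the same value at these two points. By (A.15) and (A.16),

$$\tfrac12(v-v_n)\{\Gamma(x_1)-\Gamma(x_2)\}=o(d_n)+O(h^\beta).$$

Thus $d_n=O(h^\beta)$, and (A.15) gives $r_n-r=O(h^\beta)$. Since $g(x)$ and $\tau(x)$ are smooth functions of $r(x)$ when $f(x)>0$, part (ii) follows. ∎
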